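\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cc}[2]{#1 \,\|\, #2}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\gnd}{gnd}
\DeclareMathOperator{\mgu}{mgu}

\title{A Short Proof of the Symbolic Model Construction\\ for Saturated Constrained Horn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite set of function-free Horn clauses with linear arithmetic constraints that does not contain the empty clause. Suppose it is saturated up to redundancy under ordered resolution, for a well-order that compares predicates and signs before arguments. Bromberger, Leutgeb and Weidenbach showed that its least model is then defined by computable arithmetic formulas. We give a short proof, for the same model and under the same hypotheses. It consists of one equivalence, read off from the formulas, and one resolution step at a least counterexample. It needs neither partial interpretations nor the well-foundedness of the clause ordering.
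\end{abstract}

\section{Introduction}\label{sec:intro}

Constrained Horn clauses (CHCs) are implications whose premises may include conditions from a background theory, such as linear arithmetic. They are a common language for verification problems~\cite{BGMR15}. When a resolution prover saturates a set of CHCs without finding a contradiction, one would like to have a model that can be inspected and queried.

Bromberger, Leutgeb and Weidenbach~\cite{BLW23} construct such a model. To a finite set $N$ of function-free Horn clauses with linear integer, rational or real constraints they associate an interpretation $\I_N$, given by one arithmetic formula per predicate. Their ordering is a well-order on ground literals that compares predicates first and signs second. Their main theorem says that $\I_N \models N$ if $N$ is saturated for this ordering and does not contain the empty clause \cite[Theorem~29]{BLW23}. In that case $\I_N$ is also the least model \cite[Theorem~31]{BLW23}.

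The contribution of this paper is a simpler proof of these results. Call a clause \emph{reductive} if it has a head whose predicate is greater than all predicates of its body. We write the formulas so that they say, literally, that \emph{an atom is true if and only if it is the head of an instance of a reductive clause with true constraint and true body}. Nothing else about $\I_N$ is used. The ``if'' direction shows that the greatest literal of a false clause is negative. The ``only if'' direction supplies a clause with which to resolve that literal, and it also shows that $\I_N$ lies in every model.

The only earlier proof of the theorem that we know is the one in~\cite{BLW23}. It follows the completeness proof of Bachmair and Ganzinger~\cite{BG94,BG01} and its hierarchic version~\cite{BGW94}. These proofs build the model through a chain of partial interpretations, and a clause contributes only if it is false at its stage. One must then show that truth values persist from one stage to the later ones. In~\cite{BLW23} the main theorem rests on eight intermediate statements: two analyze a production operator, five transfer truth values between stages, and one treats a minimal counterexample. One could instead apply the ground proof of~\cite{BG01} to the instances of $N$. This takes a transfinite recursion along the multiset ordering, the persistence lemmas, and a further argument that identifies the limit with the formulas. Our proof omits the test of whether a clause is false at its stage, because the test has no effect here. All truth values then refer to a single interpretation, so there is nothing to transfer. We also minimize only a literal and its number of occurrences, so the theorem that multiset orderings are well-founded~\cite{DM79} is not needed.

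The ingredients are classical, and what we add is this shorter way of combining them. Resolving at a least counterexample is the idea of Bachmair and Ganzinger. Our formulas are Clark's completion~\cite{Clark78} of the reductive clauses, unfolded, and the equivalence says that $\I_N$ is a supported model~\cite{ABW88} of those clauses. Completion has been used before to describe minimal models of saturated sets~\cite{CN00,Horbach10}. Induction on a greatest element and its multiplicity is familiar from normalization proofs~\cite{Prawitz65}. Models have also been extracted from saturated sets in other settings: for ordered resolution without theory constraints~\cite{Peltier03}, for unit equations~\cite{JRS26}, and for CHCs under unit hyper-resolution~\cite{WER26}.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:model} contains the construction and all proofs, and Section~\ref{sec:conclusion} concludes.

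\section{Preliminaries and Notation}\label{sec:prelim}

The setting is that of~\cite[Section~2]{BLW23}. We recall the parts that the statements require.

\subsection{Horn Clauses with Linear Arithmetic}

The universe $\U$ is $\mathbb{Z}$, $\mathbb{Q}$ or $\mathbb{R}$. \emph{Arithmetic formulas} are first-order formulas of linear arithmetic over $\U$, with integer constants if $\U=\mathbb{Z}$ and rational constants otherwise. Arithmetic equality is written $\approx$.

A \emph{constrained Horn clause} $\cc{\Lambda}{C}$ consists of a finite multiset $\Lambda$ of arithmetic atoms, read as a conjunction, and a finite multiset $C$ of literals $P(\vec y)$ or $\lnot P(\vec y)$, read as a disjunction. The predicates $P$ are uninterpreted, and at most one literal is positive. The word \emph{literal} always refers to this second kind of element. As in~\cite{BLW23}, clauses are abstracted: the arguments $\vec y$ are variables, not necessarily distinct. The clause stands for the universal closure of $\Lambda \to C$. Its positive literal is its \emph{head}, and the atoms of its negative literals form its \emph{body}.

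A \emph{grounding} $\theta$ replaces the variables of a clause by elements of $\U$, and $\gnd(N)$ is the set of ground instances of the clauses in $N$. We write $\square\notin N$ if $N$ contains no clause $\cc{\Lambda}{\bot}$ with $\Lambda$ satisfiable.

\subsection{Ordering Literals and Clauses}

Fix well-orders on the predicates and on $\U$. Ground literals are compared first by predicate, then by sign, with positive below negative, and then lexicographically by arguments. This is a well-order, denoted $\prec$. Arithmetic atoms lie below all literals, and their order among themselves will not matter.

Ground clauses are compared by the multiset extension: $E \preceq G$ if $E$ arises from $G$ by replacing zero or more elements, each by finitely many smaller ones (possibly none). A literal is \emph{maximal} in a clause if some grounding makes it the greatest literal of the instance.

\begin{definition}[Reductive Clause]\label{def:reductive}
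A clause is \emph{reductive for $P$} if it has the form
\begin{equation}\label{eq:reductive}
\cc{\Lambda}{\lnot P_1(\vec u_1) \lor \dots \lor \lnot P_m(\vec u_m) \lor P(\vec y)}
\qquad\text{with } m \ge 0 \text{ and } P_1,\dots,P_m \prec P .
\end{equation}
\end{definition}

We have $\lnot Q(\vec b) \prec P(\vec a)$ exactly when $Q \prec P$. So the greatest literal of a ground instance of a Horn clause is positive exactly when the clause is reductive.

\subsection{Hierarchic Resolution, Redundancy and Saturation}

\begin{definition}[Hierarchic $\prec$-Resolution]
For premises renamed to have no common variables, in which $\lnot A_1$ and $A_2$ respectively are maximal, the rule is
\[
\frac{\cc{\Lambda_1}{C_1 \lor \lnot A_1} \qquad \cc{\Lambda_2}{C_2 \lor A_2}}
     {(\cc{\Lambda_1,\Lambda_2}{C_1 \lor C_2})\sigma}
\qquad \sigma = \mgu(A_1,A_2).
\]
\end{definition}

\begin{definition}[Redundancy and Saturation]
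A clause is \emph{redundant} with respect to $N$ if each of its ground instances $R$ is entailed by the clauses $E \in \gnd(N)$ with $E \prec R$. The set $N$ is \emph{saturated} if every resolvent of clauses of $N$ is redundant or belongs to $N$.
\end{definition}

Whether a resolvent is redundant or belongs to $N$, each of its ground instances $R$ satisfies
\begin{equation}\label{eq:saturated}
\{\, E \in \gnd(N) \mid E \preceq R \,\} \models R .
\end{equation}

\subsection{Interpretations and Least Model}

Arithmetic symbols always have their standard meaning. An \emph{interpretation} is therefore a set of ground atoms $P(\vec a)$, namely those it makes true. A ground clause is false if its constraint is true and all its literals are false. A \emph{model} of $N$ makes all of $\gnd(N)$ true, and it is the \emph{least model} if it is contained in every model. An interpretation is given \emph{symbolically} by arithmetic formulas $\varphi_P(\vec x)$, one per predicate, if it equals $\{P(\vec a) \mid \varphi_P(\vec a) \text{ holds}\}$.

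\section{Model Construction}\label{sec:model}

From now on $N$ is a finite set of constrained Horn clauses and $\prec$ is an ordering, both as in Section~\ref{sec:prelim}.

\begin{definition}[Candidate Interpretation]\label{def:candidate}
For the predicates $P$ of $N$, in increasing order, put
\begin{equation}\label{eq:phi}
\varphi_P(\vec x) \;:=\; \bigvee \exists \vec z \,
\Big( \vec x \approx \vec y \;\land\; \Lambda \;\land\; \bigwedge_{i=1}^m \varphi_{P_i}(\vec u_i) \Big).
\end{equation}
The disjunction ranges over the clauses \eqref{eq:reductive} of $N$ that are reductive for $P$, the tuple $\vec z$ lists all variables of the clause, and $\vec x$ is fresh. An empty disjunction is $\bot$, and bound variables are renamed to avoid capture. The \emph{candidate interpretation} is $\I_N := \{P(\vec a) \mid \varphi_P(\vec a) \text{ holds}\}$.
\end{definition}

Since $N$ is finite and $P_i \prec P$, the $\varphi_P$ are finite arithmetic formulas, computed from $N$ by substitution alone.

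\begin{example}[Recursive Clause Set]
Let $P \prec Q$ and let $N$ consist of
\[
\begin{array}{ll@{\qquad}ll}
\cc{y<z}{P(y,z)} & (C_1), & \lnot P(y,z) \lor P(z,y) & (C_4),\\
\cc{y<z}{P(z,y)} & (C_2), & \lnot P(y,y) & (C_5).\\
\cc{z \approx 0}{\lnot P(y,z) \lor Q(y)} & (C_3),
\end{array}
\]
Resolution with $C_4$ turns $C_1$ into $C_2$ and $C_2$ into $C_1$. Resolution with $C_5$ yields only the tautology $\cc{y<y}{\bot}$. There are no other inferences, so $N$ is saturated. The reductive clauses are $C_1$, $C_2$ and $C_3$. Up to equivalence, $\varphi_P$ is $x_1 \not\approx x_2$ and $\varphi_Q$ is $x_1 \not\approx 0$. The clauses $C_4$ and $C_5$ hold in $\I_N$ although the construction ignores them.
\end{example}

The first proposition only compares two notations. It ensures that our theorems concern the same interpretation as those of~\cite{BLW23}.

\begin{proposition}\label{prop:same}
$\I_N$ is the candidate interpretation of \cite[Definitions~17--19]{BLW23}.
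\end{proposition}

\begin{proof}
There, too, the formula for $P$ has one disjunct for each clause \eqref{eq:reductive}, built from $\Lambda$ and the formulas for the $P_i$. It differs from \eqref{eq:phi} in two ways. First, the head variables are not quantified. Each is renamed to $x_j$, where $j$ is its first position in $\vec y$, and $x_i \approx x_j$ is added whenever $y_i$ and $y_j$ are the same variable. This is the result of eliminating the head variables by means of $\vec x \approx \vec y$. Second, a disjunct is replaced by $\bot$ if its clause already holds when the smaller predicates have their values and $P$ is empty. In that case no grounding makes both the constraint and the body true, so the disjunct was unsatisfiable anyway. By induction on $P$, the two formulas are equivalent.
\end{proof}

The second proposition is all that we use about $\I_N$.

\begin{proposition}[Support]\label{prop:support}
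A ground atom is true in $\I_N$ if and only if it is the head of a ground instance of a reductive clause of $N$ whose constraint and body are true in $\I_N$.
\end{proposition}

\begin{proof}
This is \eqref{eq:phi} evaluated at the arguments of the atom: values for $\vec z$ are a grounding $\theta$, and $\varphi_{P_i}(\vec u_i\theta)$ says that $P_i(\vec u_i\theta) \in \I_N$.
\end{proof}

We say that such an instance \emph{supports} the atom. We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~29]{BLW23}}]\label{thm:main}
Let $N$ be a finite set of constrained Horn clauses and $\prec$ an ordering as in Section~\ref{sec:prelim}. If $N$ is saturated and $\square \notin N$, then $\I_N \models N$.
\end{theorem}

\begin{proof}
Truth refers to $\I_N$. Suppose that $\gnd(N)$ contains false clauses. Each of them has a literal, because $\square \notin N$. Choose a false $G \in \gnd(N)$ whose greatest literal $L$ is least and, subject to this, in which the number $k$ of occurrences of $L$ is least. Call a ground clause \emph{small} if it has no literal above $L$ and fewer than $k$ occurrences of $L$. By the choice of $G$, all small clauses of $\gnd(N)$ are true.

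If $L$ were positive, $G$ would be an instance of a reductive clause and would support $L$. Then $L$ would be true by Proposition~\ref{prop:support}, although $G$ is false. So $L = \lnot A$ with $A$ true, and by the same proposition some instance $H$ supports $A$. Rename the two underlying clauses of $N$ apart, so that one grounding $\theta$ gives
\[
G = (\cc{\Lambda_1}{C_1 \lor \lnot A_1})\theta, \qquad
H = (\cc{\Lambda_2}{C_2 \lor A_2})\theta, \qquad
A_1\theta = A_2\theta = A .
\]
This $\theta$ shows that $\lnot A_1$ and $A_2$ are maximal and that $A_1$ and $A_2$ are unifiable. So the two clauses have a resolvent, and since $\theta$ factors through $\mgu(A_1,A_2)$,
\[
R := (\cc{\Lambda_1,\Lambda_2}{C_1 \lor C_2})\theta
\]
is a ground instance of it. The clause $R$ is false, because $G$ is false and the constraint and body of $H$ are true. It is small, because it arises from $G$ by replacing one occurrence of $L$ by smaller elements. Further replacements of this kind keep a clause small. Hence every $E \in \gnd(N)$ with $E \preceq R$ is small, and therefore true. This contradicts~\eqref{eq:saturated}.
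\end{proof}

Saturation enters only in the last sentence. Without it, the same argument locates a missing inference, as in \cite[Corollary~30]{BLW23}.

\begin{corollary}\label{cor:unsaturated}
If $\square \notin N$ and $\I_N \not\models N$, then some resolvent of two clauses of $N$ is neither redundant nor in $N$. One obtains it from the clauses underlying any $G$ and $H$ chosen as in the proof above.
\end{corollary}

\begin{proof}
Its ground instance $R$ violates \eqref{eq:saturated}.
\end{proof}

That the model is least also follows from Proposition~\ref{prop:support}.

\begin{theorem}[{cf.\ \cite[Theorem~31]{BLW23}}]\label{thm:least}
$\I_N$ is contained in every model of $N$. Under the hypotheses of Theorem~\ref{thm:main}, it is therefore the least model of $N$.
\end{theorem}

\begin{proof}
Let $\J \models N$. We show by induction on the predicate of $A$ that $A \in \I_N$ implies $A \in \J$. Take an instance that supports $A$. Its constraint is true. Its body atoms lie in $\I_N$ and have smaller predicates, so they lie in $\J$. As $\J$ satisfies the instance, $A \in \J$.
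\end{proof}

The model can be queried as in~\cite{BLW23}. Replacing each atom $P(\vec t\,)$ by $\varphi_P(\vec t\,)$ turns a sentence over linear arithmetic and the predicates of $N$ into an arithmetic sentence with the same truth value in $\I_N$. This applies in particular to non-ground clauses. Two symbolic interpretations, given by formulas $\varphi_P$ and $\psi_P$, agree exactly when $\forall \vec x\,(\varphi_P \leftrightarrow \psi_P)$ holds for every $P$. Both questions are decidable, because the first-order theories of linear arithmetic over $\mathbb{Z}$, $\mathbb{Q}$ and $\mathbb{R}$ are decidable by quantifier elimination~\cite{Cooper72,LW93}.

Finally, the well-order on $\U$ was used only to choose $L$. This hypothesis cannot be dropped, even when there is a single predicate.

\begin{example}[Order That Is Not Well-Founded]
Order $\U = \mathbb{Z}$ by $<$, and let $N = \{P(x),\ \lnot P(y) \lor \lnot P(z)\}$. Up to renaming, the only resolvent is $\lnot P(y)$. Each instance $\lnot P(a)$ is entailed by the smaller instances $P(b)$ and $\lnot P(b) \lor \lnot P(b)$ with $b = a-1$, since these contradict each other. So $N$ is saturated for this order and $\square \notin N$, but $N$ has no model.
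\end{example}

\section{Conclusion}\label{sec:conclusion}

For the clauses and orderings of Section~\ref{sec:prelim}, the least model of a finite saturated set without the empty clause is obtained by unfolding its reductive clauses (Definition~\ref{def:candidate}). Both the model property (Theorem~\ref{thm:main}) and leastness (Theorem~\ref{thm:least}) follow from the one equivalence that this unfolding expresses (Proposition~\ref{prop:support}). Of linear arithmetic, the construction uses only equality, and the queries use only decidability.

\paragraph{Future Work}
The extension to non-Horn clauses, raised in~\cite{BLW23}, is not addressed here. A clause such as $P(x) \lor P(y)$ makes the truth of an atom depend on other atoms with the same predicate. The analogue of \eqref{eq:phi} would then refer to $\varphi_P$ itself, so unfolding along the predicate order no longer yields a formula.

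\end{document}
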